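# Undecidability of Linear Programming over the Real Algebraic Integers with Bounded Total Conjugate Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate norm of an algebraic integer is the largest modulus of its conjugates. Adler and Beling use it to measure the coefficients of a linear program. We apply it to the solution. We prove that no algorithm decides, given an integer system $Ax\le b$ and an integer $T$, whether the system has a solution in real algebraic integers, of unrestricted degree, whose conjugate norms sum to at most $T$. This remains true when all the data are fixed except two rational bounds on one variable. Consequently there is no computable bound on the degree that such a solution may need, although the problem becomes polynomial if either the size bound or integrality is dropped. The same construction shows that it is undecidable whether an integer system of linear inequalities has a solution in weak Perron numbers, that is, in spectral radii of nonnegative integer matrices.

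**Key Words.** Linear programming, Algebraic integers, Conjugate norm, Perron numbers, Hilbert's tenth problem, Undecidability.

## 1. Introduction

An ordinary integer is small when its absolute value is small. For an algebraic integer $\alpha$ the corresponding measure is the *conjugate norm* $S(\alpha)$, also called the house: the largest modulus of a root of its minimal polynomial. Adler and Beling [2] solve a linear program (LP) with real algebraic-integer coefficients in a number of arithmetic operations polynomial in three quantities: the dimension, the degree of the coefficient field, and the logarithm of the largest conjugate norm. Their analysis also controls the solution. Each coordinate of a vertex is a quotient of two algebraic integers whose degrees and conjugate norms are bounded in terms of the data. The operation count has since been superseded by a strongly polynomial algorithm for arbitrary real data, due to OpenAI (see [10] for an account and an improvement).

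Suppose that we want a solution that consists of algebraic integers, rather than their quotients, and is small in the same measure. Write $\mathcal A_R$ for the ring of real algebraic integers. Given rational $A$ and $b$ and an integer $T$, the problem is

$$
\text{(P)}\qquad \text{find } x\in\mathcal A_R^n \text{ such that } Ax\le b \text{ and } S(x_1)+\dots+S(x_n)\le T .
$$

With $\mathbb Z$ in place of $\mathcal A_R$, this is integer programming in an $\ell_1$-ball, a finite problem. There is reason to expect (P) to be decidable too. The constraints are linear, $S$ is subadditive, and the variables are bounded. Moreover, passing from $\mathbb Z$ to the algebraic integers usually makes decision problems easier. Rumely [16] showed that Hilbert's tenth problem is decidable over the ring of all algebraic integers. Prestel and Schmid [14] showed that the whole first-order theory of $\mathcal A_R$ is decidable, and this covers arbitrary systems of polynomial inequalities.

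In this paper we show that (P) is undecidable (Theorem 3.1). One fixed bound $T$ and one fixed integer system suffice, the only input being an interval for $x_1$. We also show that linear inequalities are undecidable, with no size constraint, when the variables must satisfy $S(x_j)=x_j$ (Theorem 4.1). Our proof of Theorem 3.1 needs the *sum* of the conjugate norms. We do not settle the version in which their maximum is bounded.

We have not found either question in the literature. The closest undecidability results use multiplication or alternating quantifiers. J. Robinson [15] used bounds on conjugates to prove that the first-order theory of the totally real algebraic integers is undecidable. Mazur, Rubin, and Shlapentokh [13] use houses to do the same for rings of integers of abelian fields. Garcia-Fritz, Pasten, and Vidaux [6] proved undecidability for polynomial equations over $\mathbb Q$ with height comparisons. Fehm and Touchard [4] study additive theories of a global field with absolute values, and prove undecidability of the full first-order theory for a complex absolute value. On the algorithmic side, van Gent [17] studies the algebraic integers as a Euclidean lattice of infinite rank.

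The proof has three ingredients. First, finitely many bounds on conjugate norms of *linear* forms can force multiplicative relations among numbers whose conjugates lie near the unit circle. Second, the radicals $(1+\sqrt2)^{2/N}$ can be recognized from approximate values of four conjugate norms. As in [15], and in the work of Hatami and Norine [9] on graph densities, a convergent sequence then serves as a copy of the integers. Third, a decomposition into Perron numbers lets us merge all these conditions into one bound on a sum.

Section 2 collects the algebraic tools. Section 3 proves the main theorem. Section 4 considers other requirements on the solution, and Section 5 contains some remarks.

## 2. Algebraic Preliminaries

We write $\mathcal A$ for the ring of all algebraic integers. The *conjugates of a vector* $y\in\mathcal A^l$ are the vectors $\sigma y$, where $\sigma$ runs over the complex embeddings of a number field containing its entries. We use the following facts freely: $|\alpha|\le S(\alpha)$, $S(\alpha\pm\beta)\le S(\alpha)+S(\beta)$, and $S(\alpha)\ge1$ unless $\alpha=0$ (see [2, Proposition 3.1]). Logarithms are natural.

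DEFINITION. The *total conjugate norm* of $x\in\mathcal A_R^n$ is $\|x\|_S=\sum_jS(x_j)$. The *excess* of $\alpha\in\mathcal A_R$ is $\operatorname{ex}(\alpha)=S(\alpha)-\alpha\ge0$. We call $\alpha$ a *weak Perron number* if its excess is zero.

Throughout, $\gamma=1+\sqrt2$ and $\lambda=2\log\gamma=1.76\ldots$. The positive units of $\mathbb Z[\sqrt2]$ are the integer powers of $\gamma$. For rational $q$, the positive real number $\gamma^q$ is a unit. Its conjugates have modulus $\gamma^q$ or $\gamma^{-q}$, and both values occur. Hence $S(\gamma^q)=\gamma^{|q|}$.

We need two known theorems. The first is due to Davis, Putnam, Robinson, and Matiyasevich (see [12]), and the second to Blanksby and Montgomery [3].

PROPOSITION 2.1. *For every recursively enumerable set $\mathcal E$ of positive integers there is a nonconstant integer polynomial $\Phi(n_2,\dots,n_g)$ such that $k\in\mathcal E$ if and only if $\Phi$ has a zero in positive integers with $n_2=k$.*

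PROPOSITION 2.2. *If a nonzero algebraic integer $\alpha$ of degree $d$ is not a root of unity, then $S(\alpha)\ge 1+1/(30d^2\log 6d)$.*

The next proposition supplies numbers that are large in only one embedding. Its proof adjusts a power series one coefficient at a time, a device found in the work of Harbater [8].

PROPOSITION 2.3. *Let $F\subset\mathbb R$ be a number field and let $I\subset(2,\infty)$ be a nonempty open interval. Then there is $u\in I\cap\mathcal A_R$ such that $|\sigma u|\le2$ for every embedding $\sigma$ of $F(u)$ other than the inclusion. In particular, weak Perron numbers are dense in $(2,\infty)$.*

PROOF. Regard an element of $V=F\otimes\mathbb R$ as a family of components indexed by the embeddings $\tau$ of $F$. The ring of integers $\mathcal O_F$ is a lattice of full rank in $V$. Fix $u_0\in I$. Let $a\in V$ have component $u_0$ at the inclusion and $0$ elsewhere, and consider

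$$
f(Y)=(1-aY)\exp\Big(\sum_{j\ge1}c_jY^j\Big),\qquad c_j\in V .
$$

The coefficient of $Y^j$ is $c_j$ plus a function of $c_1,\dots,c_{j-1}$. We can therefore choose a bounded sequence $(c_j)$ for which all coefficients of $f$ lie in $\mathcal O_F$. Each component $f_\tau$ is then holomorphic for $|Y|<1$. The component at the inclusion has the single simple zero $1/u_0$, and the other components have no zeros.

Let $\tilde f$ be the truncation of $f$ at a large degree $N$. By Hurwitz's theorem, the components of $\tilde f$ have no zeros in $|Y|\le1/2$, except for one simple zero $1/u$ of the component at the inclusion. This zero is real by symmetry, and $u\in I$ if $N$ is large. The number $u$ is a root of the monic polynomial $Y^N\tilde f(1/Y)$ over $\mathcal O_F$. If $\sigma$ extends $\tau$, then $\sigma u$ is a root of the $\tau$-component of this polynomial. Hence $|\sigma u|<2$, unless $\tau$ is the inclusion and $\sigma u=u$. ∎

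PROPOSITION 2.4. *For every $\alpha\in\mathcal A_R$ and every positive integer $M$ there are weak Perron numbers $p,p'$ such that*

$$
p-p'=M\alpha,\qquad p+p'\le(M+1)S(\alpha)+6 .
$$

PROOF. Put $t=S(\alpha)$. Since $|\alpha|\le t$, some $j\in\{0,\dots,M\}$ satisfies $|(2j-M)t-M\alpha|\le t$. The numbers $a=j(t-\alpha)$ and $a'=(M-j)(t+\alpha)$ are then nonnegative, and $|a-a'|\le t$. Apply Proposition 2.3 with $F=\mathbb Q(\alpha)$ to obtain $u$ with $2<u-\max\{a,a'\}<3$. Set

$$
p=u+j\alpha,\qquad p'=u-(M-j)\alpha .
$$

Then $p>2+jt$, while $|\sigma p|\le2+jt$ for every embedding $\sigma$ of $F(u)$ other than the inclusion. So $p$ is a weak Perron number. The same holds for $p'$, with $M-j$ in place of $j$. Finally,

$$
p+p'=2u+(2j-M)\alpha\le 6+a+a'+t+(2j-M)\alpha=6+(M+1)t .\qquad ∎
$$

## 3. Linear Programming with Bounded Total Conjugate Norm

Our goal is to reduce membership in a recursively enumerable set to (P). We first work with a richer kind of system, and translate it into the form (P) at the end of the section.

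DEFINITION. A *norm bound* is a condition $S(\ell(y))\le t$, where $\ell$ is an affine function with integer coefficients and $t$ is a positive integer. It holds *with room* if $S(\ell(y))\le t-\frac12$. A *mixed system* is a finite set of norm bounds, linear equations, and weak or strict linear inequalities, with integer coefficients and with unknowns in $\mathcal A_R$.

DEFINITION. For a nonempty compact set $X\subset\mathbb C^l$, let $\hat X$ be the set of $y\in\mathbb C^l$ such that $|\ell(y)|\le\max_X|\ell|$ for every affine function $\ell$ with real coefficients.

The set $\hat X$ is compact. The following proposition rests on Fekete's observation [5] that an integer polynomial of modulus less than 1 on a set vanishes at every integral point whose conjugates all lie in that set.

PROPOSITION 3.1. *Let $U$ and $Q$ be integer polynomials. Suppose that $|U|\le1$ on $\hat X$, and that $Q$ vanishes at each point of $\hat X$ where $|U|=1$. Then there are finitely many norm bounds and an $\eta>0$ such that:*

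(i) *Every $y\in\mathcal A^l$ that satisfies the bounds has $U(y)Q(y)=0$.*

(ii) *Every $y\in\mathcal A^l$ whose conjugates all lie within distance $\eta$ of $X$ satisfies the bounds with room.*

PROOF. On the compact set $\hat X\cap\{|Q|\ge\frac12\}$, the function $|U|$ is bounded away from 1. Hence $|U^NQ|<1$ on $\hat X$ for some large $N$.

By rational approximation and scaling, $\hat X$ is the intersection of the closed sets $\{|\ell|\le t\}$, where $\ell$ has integer coefficients and $t$ is an integer with $t\ge1+\max_X|\ell|$. Those given by the coordinate functions already have a compact intersection. So finitely many of these sets have their intersection inside the open set $\{|U^NQ|<1\}$. Take the corresponding norm bounds.

If $y$ satisfies them, all its conjugates lie in this intersection. Thus $S(U(y)^NQ(y))<1$, which gives (i). Statement (ii) follows from continuity. ∎

To locate points of $\hat X$ we use a first-order condition, of the kind familiar from peak-point arguments.

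PROPOSITION 3.2. *Let $y\in\hat X$, and let $\ell,\ell'$ be real affine functions with $|\ell(y)|=\max_X|\ell|$. If $\operatorname{Re}(\bar\ell\,\ell')=0$ at every point of $X$ where $|\ell|$ is maximal, then $\operatorname{Re}(\overline{\ell(y)}\,\ell'(y))=0$.*

PROOF. Put $\mu=\max_X|\ell|$. As the real number $\tau$ tends to 0, every limit of maximizers of $|\ell+\tau\ell'|$ on $X$ is a maximizer of $|\ell|$. Hence $\max_X|\ell+\tau\ell'|^2\le\mu^2+o(|\tau|)$. Since $y\in\hat X$, we get

$$
\mu^2+2\tau\operatorname{Re}\big(\overline{\ell(y)}\,\ell'(y)\big)\le\mu^2+o(|\tau|).
$$

Let $\tau$ take both signs. ∎

We apply these propositions to the sets

$$
X_G=\{y\in\mathbb C^3:\ |y_1|=|y_2|=|y_3|=1,\ y_1y_3=y_2^2\},
$$

$$
X_H=\{(a,a^2,a^3,f,af,a^2f)\in\mathbb C^6:\ |a|=1,\ |f|\le4\}.
$$

PROPOSITION 3.3. *There are mixed systems $G(y_1,y_2,y_3)$ and $H(a_1,a_2,a_3,f_0,f_1,f_2)$ with the following properties.*

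(i) *$G$ consists of $0<y_1<y_2<y_3$ and some norm bounds, and it implies $y_1y_3=y_2^2$.*

(ii) *$H$ consists of $1<a_1<a_2<a_3$ and some norm bounds, and it implies $f_0+f_2=(a_1+1/a_1)f_1$.*

(iii) *The norm bounds of $G$ hold with room at any vector whose conjugates are all close enough to $X_G$. The same is true of $H$ and $X_H$.*

PROOF. For $G$, take $U=y_1y_2y_3$. Each coordinate has modulus at most 1 on $\hat X_G$, so at a point where $|U|=1$ all three have modulus 1. On $X_G$ we have $\operatorname{Re}(\bar y_2(y_1-y_3))=0$. By Proposition 3.2 the same holds at our point. The numbers $y_1/y_2$ and $y_3/y_2$ thus have modulus 1 and equal real parts, so they are equal or reciprocal. Hence Proposition 3.1 applies with

$$
Q=(y_1-y_3)(y_1y_3-y_2^2).
$$

The inequalities of $G$ prevent $U$ and the first factor from vanishing.

For $H$, take $U=a_1a_2a_3$ and

$$
Q=(a_2-1)(a_3-a_1)\big(a_1(f_0+f_2)-(a_1^2+1)f_1\big).
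$$

Consider a point of $\hat X_H$ at which $|U|=1$ and the first two factors of $Q$ are nonzero. The preceding argument, applied to $(1,a_1,a_2)$ and to $(a_1,a_2,a_3)$, shows that $a_j=\zeta^j$ for a nonreal $\zeta$ of modulus 1. Put $c=\operatorname{Re}\zeta$. By the Fejér–Riesz theorem there is a real polynomial $q$ of degree 2 such that

$$
|q(a)|^2=5-(\operatorname{Re}a-c)^2\qquad\text{for }|a|=1 .
$$

On $X_H$, both $q(a)$ and $aq(a)$ are real affine functions of the coordinates. Their moduli attain the maximum $\sqrt5$ exactly where $\operatorname{Re}a=c$. There the function $\ell'=f_0-2cf_1+f_2=f\cdot(1-2ca+a^2)$ vanishes.

At our point the two affine functions take the values $q(\zeta)$ and $\zeta q(\zeta)$, which have modulus $\sqrt5$. By Proposition 3.2, the value of $\ell'$ is orthogonal to both, as a vector in the real plane $\mathbb C$. They are linearly independent over $\mathbb R$, so this value is zero. Since $2c=\zeta+1/\zeta$, the third factor of $Q$ vanishes. Proposition 3.1 now applies, and the inequalities of $H$ prevent $U$ and the first two factors from vanishing. ∎

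PROPOSITION 3.4. *Each of the following relations is implied by a mixed system with auxiliary unknowns:*

(a) *$y'=1/y$, where $y>1$;*

(b) *$y''=yy'$, where $y,y'>1$;*

(c) *$y'=\sqrt2\,y$.*

*Moreover, there is $q_0>0$ with the following property. Suppose that the relation holds. In (a) and (b) suppose that the arguments on its right side are of the form $\gamma^q$ with rational $0<q\le q_0$, and in (c) suppose that $S(y)\le2$. Then the system has a solution with these values in which every unknown has conjugate norm at most 4 and every norm bound holds with room.*

PROOF. For (a), use $G(y',1,y)$. For (b), use $G(u,1,y)$, $G(1,u',y')$, and $G(u,u',y'')$. These give $u=1/y$, $u'=\sqrt{y'}$, and $y''=yy'$. Under the stated hypothesis, all these numbers are rational powers of $\gamma$ with exponents at most $2q_0$ in absolute value. Every conjugate of one of the triples satisfies $y_1y_3=y_2^2$ and has entries of modulus close to 1. It is therefore close to $X_G$ when $q_0$ is small.

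For (c), fix a large integer $J$. Introduce unknowns $a_1,a_2,a_3$ and two sequences $f_j$ and $f'_j$, for $0\le j\le2J$. Impose $H(a_1,a_2,a_3,\cdot,\cdot,\cdot)$ on every three consecutive terms of each sequence, together with

$$
f'_0=1,\quad f'_1=a_1,\quad f'_{2J}=2,\qquad f_0=y,\quad f_J=y',\quad f_{2J}=2y .
$$

Both sequences satisfy a recurrence with the distinct characteristic roots $a_1$ and $1/a_1$. Hence $f'_j=a_1^j$ and $a_1^{2J}=2$. Also $f_j=\alpha a_1^j+\beta a_1^{-j}$ for some real $\alpha,\beta$. The equation $f_{2J}=2f_0$ forces $\beta=0$, so $y'=a_1^Jy=\sqrt2\,y$.

Conversely, put $\rho=2^{1/(2J)}$ and take $a_j=\rho^j$, $f'_j=\rho^j$, and $f_j=\rho^jy$. If $S(y)\le2$, the conjugates of each 6-tuple lie within $O(\rho-1)$ of $X_H$. This is close enough when $J$ is large. ∎

We next single out the radicals $e^{\lambda/N}=\gamma^{2/N}$. Define

$$
h(z)=16-(z-2+1/z)^2 .
$$

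On the circle $|z|=w$, with $w$ slightly larger than 1, the modulus of $h$ exceeds $h(w)$ only on two short arcs near the positive axis. Requiring $h(w)$ to have small excess keeps the conjugates of $w$ off these arcs.

PROPOSITION 3.5. *There is $s_0>0$ such that the following hold for every real algebraic unit $w=e^s$ with $0<s<s_0$. Put $v=\gamma/w$.*

(i) *If $w=e^{\lambda/N}$ for an integer $N$, then $w$, $v$, and $h(w)$ are weak Perron numbers, and $S(1/v)=v$.*

(ii) *In all cases, $S(1/v)-v\ge-3\operatorname{ex}(w)$.*

(iii) *If $\operatorname{ex}(w)$, $\operatorname{ex}(v)$, $\operatorname{ex}(h(w))$, and $S(1/v)-v$ are all at most $s^{23}$, then $w=e^{\lambda/N}$ for a positive integer $N$.*

PROOF. All implied constants are absolute, and $s$ is assumed small. From $h(e^\xi)=16-\xi^4+O(|\xi|^6)$ we obtain

$$
|h(we^{i\theta})|^2-h(w)^2=32\,\theta^2(6s^2-\theta^2)+O\big((s^2+\theta^2)^3\big).
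$$

For $3s\le|\theta|\le\theta_0$, where $\theta_0$ is a small constant, the main term is at most $-32\theta^4/3$ and dominates the error. For $\theta_0\le|\theta|\le\pi$, the value $h(e^{i\theta})=16-16\sin^4(\theta/2)$ is nonnegative and bounded away from 16. For $s\le\theta\le2.4s$, the main term is at least $44s^4$. Since $h(w)\to16$ as $s\to0$, it follows that

$$
|h(we^{i\theta})|\le h(w)\qquad\text{for }3s\le|\theta|\le\pi,\tag{1}
$$

$$
|h(we^{i\theta})|\ge h(w)+s^4\qquad\text{for }s\le\theta\le2.4s.\tag{2}
$$

(i) The claims about $w$ and $v$ hold because both are powers of $\gamma$ with positive rational exponents. Every conjugate of $w$ has the form $w^{\pm1}e^{2\pi ij/N}$. We have $h(1/z)=h(z)$ and $2\pi/N=2\pi s/\lambda>3s$. So (1) gives $S(h(w))=h(w)$.

For (ii) and (iii), let $K=\mathbb Q(\sqrt2)$ and $D=[K(w):K]$. The embeddings of $K(w)$ that fix $\gamma$ send $w$ to distinct numbers $z_1,\dots,z_D$. The others send $\gamma$ to $-1/\gamma$ and $w$ to distinct numbers $z'_1,\dots,z'_D$. The products $u=\prod z_j$ and $u'=\prod z'_j$ are conjugate units of $K$, so $|uu'|=1$.

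(ii) Since $|z_j|\le S(w)$ for all $j$, some $z'_j$ has modulus at least $1/S(w)$. The number $-\gamma z'_j$ is a conjugate of $1/v$. Hence

$$
S(1/v)\ge\frac{\gamma}{w+\operatorname{ex}(w)}\ge v-3\operatorname{ex}(w).
$$

(iii) Put $\delta=s^{23}$. The hypotheses on $w$, $v$, and $1/v$ give

$$
we^{-\delta}\le|z_j|\le we^{\delta},\qquad|z'_j|\le w^{-1}e^{\delta}.\tag{3}
$$

Each $h(z_j)$ is a conjugate of $h(w)$, and $h$ is Lipschitz near the unit circle. By (2) and (3), therefore,

$$
\text{no } z_j \text{ has its argument in } [s,\,2.4s].\tag{4}
$$

We first bound $D$ by a discriminant argument in the manner of [5]. Let

$$
t_j=z_je^{-s-\delta-1.5is},\qquad t'_j=z'_je^{s-\delta}.
$$

All these points lie in the closed unit disk. Moreover $|t_j|\ge e^{-2\delta}$ and $|\arg t_j|\ge s/2$. Put $m=\lceil100/s^2\rceil$ and

$$
p(t)=t^m+m^{-2}\sum_{j=1}^{m-1}(1-j/m)\,t^{m-j}.
$$

For $t=e^{i\theta}$ we have $p(t)/t^m=1+m^{-2}R$, where $|R|\le m/2$ and $1+2\operatorname{Re}R$ is the Fejér kernel. For $s/2\le|\theta|\le\pi$, this kernel is at most $\pi^2/(m\theta^2)<1/2$. Thus $\operatorname{Re}R\le-1/4$ and $|p(t)|^2\le1-1/(4m^2)$. Since $|p'|\le2m$ on the disk,

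$$
|p(t_j)|\le1-\frac1{8m^2}+4m\delta\le\exp\Big(-\frac1{10m^2}\Big).
$$

Write $V(\cdot)$ for the modulus of a Vandermonde determinant. In $V(t)$ we may replace the power $t^l$, for $0\le l<D$, by the monic polynomial $t^{\,l-m\lfloor l/m\rfloor}p(t)^{\lfloor l/m\rfloor}$ of the same degree. Hadamard's inequality then gives

$$
V(t)\le D^{D/2}\exp\Big(-\frac{1}{10m^2}\Big(\frac1m\binom D2-D\Big)\Big),\qquad V(t')\le D^{D/2}.
$$

On the other hand, $V(z)^2V(z')^2$ is a positive integer. It is the absolute value of the norm of the discriminant of the minimal polynomial of $w$ over $K$. Also

$$
V(z)V(z')=e^{2\delta\binom D2}V(t)V(t').
$$

Taking logarithms and using $2\delta\le1/(20m^3)$, we obtain $D-1\le40m^3(1+\log D)$. Hence $D\le s^{-7}$.

Now consider the real unit $\xi=w^D/u$, whose degree is at most $2s^{-7}$. Its conjugates are among the numbers $z_j^D/u$ and $(z'_j)^D/u'$. By (3) and $|uu'|=1$, they all have modulus at most $e^{2D\delta}=1+O(s^{16})$. Proposition 2.2 shows that $\xi$ is a root of unity, so $\xi=\pm1$. Thus $w^D=|u|=\gamma^a$ for a positive integer $a$.

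It follows that $t^D-\gamma^a$ is the minimal polynomial of $w$ over $K$. So every multiple of $2\pi/D$ is the argument of some $z_j$. If $2\pi/D\le2.4s$, one of these multiples lies in $[s,2.4s]$, contrary to (4). Therefore

$$
2\pi>2.4\,sD=2.4\,a\log\gamma ,
$$

which gives $a<2.98$. Hence $a\in\{1,2\}$, and $w=e^{\lambda/N}$ with $N=2D/a$. ∎

We now encode a Diophantine equation in the differences of these radicals. Fix $\mathcal E$ and $\Phi(n_2,\dots,n_g)$ as in Proposition 2.1, and let $\nu=\deg\Phi$. For real numbers $w_0,\dots,w_g,\omega>1$, put

$$
\varepsilon=w_0-1,\qquad\Delta_i=w_0-w_i,\qquad r_i=\Delta_i/\Delta_1,\qquad\kappa=1/(\omega-1).
$$

For a positive rational constant $\varepsilon_0$, consider the following conditions.

(C1) $\varepsilon\le\varepsilon_0$, and $0<\Delta_i\le\varepsilon/2$ for $1\le i\le g$.

(C2) $\Delta_1\le\varepsilon^2$.

(C3) $\varepsilon\, r_i^{\nu+2}\le1$ for $2\le i\le g$.

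(C4) $|\Phi(r_2,\dots,r_g)|\le\frac12$.

(C5) $|r_2+\frac12-\kappa|\le\frac14$.

PROPOSITION 3.6. *If $\varepsilon_0$ is small enough, the following hold for every positive integer $k$.*

(i) *If $w_i=e^{\lambda/N_i}$ for integers $N_i$, conditions* (C1)–(C5) *hold, and $k\le\kappa\le k+1$, then $k\in\mathcal E$.*

(ii) *If $k\in\mathcal E$ and $|\kappa-k-\frac12|\le\frac18$, then* (C1)–(C5) *hold with $w_i=e^{\lambda/N_i}$ for suitable, arbitrarily large integers $N_i$.*

PROOF. (i) Implied constants depend only on $\Phi$. A small $\varepsilon_0$ makes $N_0$ large, and $\varepsilon=\lambda/N_0+O(N_0^{-2})$. By (C1), $N_0<N_i\le3N_0$ for $i\ge1$. Put $n_i=N_i-N_0$. The mean value theorem gives

$$
\Delta_i\ge\frac{\lambda n_i}{9N_0^2},\qquad\Delta_i=\frac{\lambda n_i}{N_0^2}\big(1+O(n_i/N_0)\big).
$$

With (C2), the first estimate gives $n_1=O(1)$. The second then gives $n_1\le\lambda+O(1/N_0)<2$, so $n_1=1$. Hence $r_i\ge n_i/10$ and $r_i=n_i+O(n_i^2/N_0)$.

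By (C3), $r_i$ and $n_i$ are $O(N_0^{1/(\nu+2)})$. It follows that $r_i-n_i$ and $\Phi(r_2,\dots,r_g)-\Phi(n_2,\dots,n_g)$ are both $O(N_0^{-1/(\nu+2)})$. They are thus less than $\frac14$ in absolute value. Now (C4) gives $\Phi(n_2,\dots,n_g)=0$, and (C5) gives $|n_2-k|<1$.

(ii) Take a zero of $\Phi$ with $n_2=k$. Set $n_1=1$ and $N_i=N_0+n_i$. As $N_0\to\infty$, we have

$$
\varepsilon\to0,\qquad\Delta_i/\varepsilon\to0,\qquad\Delta_1/\varepsilon^2\to1/\lambda<1,\qquad r_i\to n_i .
$$

So all five conditions eventually hold. ∎

We can now prove the main result.

THEOREM 3.1. *For every recursively enumerable set $\mathcal E$ of positive integers there are an integer system $Ax\le b$ and integers $T$ and $k_0$ with the following property. An integer $k\ge k_0$ belongs to $\mathcal E$ if and only if some $x\in\mathcal A_R^n$ satisfies*

$$
Ax\le b,\qquad1+\frac1{k+1}\le x_1\le1+\frac1k,\qquad\|x\|_S\le T.\tag{5}
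$$

*In particular,* (P) *is undecidable, even for integer data and for fixed $n$ and $T$.*

PROOF. Fix $\varepsilon_0<\min\{s_0,3^{-24}\}$ as in Proposition 3.6.

*The mixed system.* We build a mixed system $\mathcal M$, with unknown vector $y$. Start with unknowns $w_0,\dots,w_g,\omega>1$. Using Proposition 3.4, add unknowns for

- all monomials in these numbers up to degree $\max\{24,\nu+3\}$;
- the numbers $1/w_i$, $1/w_i^2$, $\sqrt2\,w_i$, and $\sqrt2/w_i$.

Once denominators are cleared, (C1)–(C5) are linear in the unknowns. Include them in $\mathcal M$.

Put $v_i=\gamma/w_i$. There are integer affine functions of $y$, which we denote by $[v_i]$, $[1/v_i]$, $[h(w_i)]$, and $[\varepsilon^{24}]$, that equal the bracketed quantities at every solution of $\mathcal M$. Add the inequalities $[v_i]\le3$ and $[\varepsilon^{24}]\le1$. In every solution the $w_i$ are units, since their inverses are among the unknowns.

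*The linear system.* Put $B=3g+4$. The variables $x_j$ and their constraints are as follows.

(V1) For each unknown $y_j$ of $\mathcal M$, take two variables, and let $y_j$ stand for their difference. Keep the equations and weak inequalities of $\mathcal M$.

(V2) For each strict inequality $\ell(y)>0$ of $\mathcal M$, take a variable $u$ with $|2u-5|\le\ell(y)$.

(V3) For each norm bound $S(\ell(y))\le t$ of $\mathcal M$, put $M=2(t+B+6)$. Take variables $p,p'$ with $p-p'=M\ell(y)$ and $p+p'\le Mt-B$.

(V4) Take $x_1=\omega$. For each $0\le i\le g$, take four variables equal to $w_i$, one equal to $[v_i]$, and one equal to $[h(w_i)]$.

(V5) Take one further variable, the *filler*.

(V6) For each $0\le i\le g$, take a variable $x_i^*=[1/v_i]$.

Call the variables of (V1)–(V5) *ordinary*. Let $\Lambda$ be their sum plus $\sum_i[v_i]$. The last constraint is

$$
\Lambda\ge T-[\varepsilon^{24}],\tag{6}
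$$

where $T$ is chosen below. None of this depends on $k$.

*A solution of (5) implies $k\in\mathcal E$.* Combining $\|x\|_S\le T$ with (6) gives

$$
\sum_{x_j\text{ ordinary}}\operatorname{ex}(x_j)+\sum_{i=0}^g\big(S(x_i^*)-[v_i]\big)\le[\varepsilon^{24}].\tag{7}
$$

The inequalities $[v_i]\le3$ and $[\varepsilon^{24}]\le1$ are among the linear constraints. So the first sum in (7) is at most $1+3(g+1)=B$. For each norm bound of $\mathcal M$, we conclude that

$$
M\,S(\ell(y))\le S(p)+S(p')\le p+p'+B\le Mt .
$$

The strict inequalities of $\mathcal M$ also hold, because $5/2$ is not an algebraic integer. Thus $y$ solves $\mathcal M$, and the brackets have their intended values.

In (7), group the four copies of $w_i$ with the term for $x_i^*$. By Proposition 3.5(ii),

$$
4\operatorname{ex}(w_i)+S(1/v_i)-v_i\ge\operatorname{ex}(w_i)\ge0 .
$$

After this grouping, every term on the left of (7) is nonnegative. Hence $\operatorname{ex}(w_i)$, $\operatorname{ex}(v_i)$, $\operatorname{ex}(h(w_i))$, and $S(1/v_i)-v_i$ are all at most $\varepsilon^{24}$.

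By (C1), $s_i=\log w_i$ satisfies $\varepsilon/3\le s_i\le\varepsilon_0$, so $\varepsilon^{24}\le s_i^{23}$. Proposition 3.5(iii) gives $w_i=e^{\lambda/N_i}$ for integers $N_i$. The bounds on $x_1$ say that $k\le\kappa\le k+1$. By Proposition 3.6(i), $k\in\mathcal E$.

*If $k\in\mathcal E$ is large, then (5) has a solution.* Choose $\omega=\gamma^q$, with $q>0$ rational, so that $|\kappa-k-\frac12|\le\frac18$. Choose the $w_i$ by Proposition 3.6(ii). If $k_0$ and the $N_i$ are large enough, every monomial in $\mathcal M$ is a power of $\gamma$ with exponent at most $q_0$. By Proposition 3.4, these values extend to a solution of $\mathcal M$ in which all conjugate norms are at most 4 and all norm bounds hold with room.

We now give a weak Perron value to each ordinary variable.

- In (V1), use Proposition 2.4 with $M=1$. The two variables sum to at most 14.
- In (V2), use Proposition 2.3 to choose $u\in(2,3)$ close enough to $5/2$.
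- In (V3), use Proposition 2.4, noting that $(M+1)(t-\frac12)+6\le Mt-B$.
- In (V4), the values are weak Perron numbers, by the form of $\omega$ and Proposition 3.5(i). Each is at most 16.

Let $\Lambda'$ be $\Lambda$ with the filler omitted. The bounds just listed give $\Lambda'\le C$, where $C$ depends only on $\mathcal M$. Fix an integer $T\ge C+3$. By Proposition 2.3, the filler can be a weak Perron number in the interval $(T-\Lambda'-\varepsilon^{24},\,T-\Lambda')$. Then (6) holds. Since $S(x_i^*)=v_i$ by Proposition 3.5(i), we have $\|x\|_S=\Lambda<T$.

For the last assertion of the theorem, take a nonrecursive $\mathcal E$ and clear the denominators in (5). ∎

## 4. Extensions to Other Solution Models

We now vary the requirements on $x$, beginning with a problem that has no size constraint. By the Perron–Frobenius theorem and a theorem of Lind [11], the weak Perron numbers are exactly the spectral radii of square matrices with nonnegative integer entries. Those that are rational are the nonnegative integers. So the following problem is another analogue of integer programming.

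THEOREM 4.1. *No algorithm decides whether a given integer system $Ax\le b$ has a solution in weak Perron numbers. This holds even for a fixed number of variables.*

PROOF. From the system of Theorem 3.1, delete (V5), (V6), and (6). We claim that an integer $k\ge k_0$ belongs to $\mathcal E$ if and only if the remaining system has a weak Perron solution with $1+1/(k+1)\le x_1\le1+1/k$.

If $k\in\mathcal E$, the solution constructed above serves. Conversely, in a weak Perron solution all excesses vanish, so $y$ solves $\mathcal M$ as before. Fix $i$, write $w=w_i$ and $v=\gamma/w$, and use the notation of the proof of Proposition 3.5. Since $w$ and $v$ are weak Perron numbers, $|z_j|\le w$ and $\gamma/|z_j|\le\gamma/w$. Thus $|z_j|=w$ for all $j$, and $w^D=|u|$ is a power of $\gamma$.

It follows that $v$ is a power of $\gamma$ with positive rational exponent, so $S(1/v)=v$. Also $\operatorname{ex}(h(w))=0$. Propositions 3.5(iii) and 3.6(i) now give $k\in\mathcal E$. ∎

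By contrast, the three natural modifications of (P) below are decidable. The argument for (i) is the one used for dyadic linear programming by Abdi, Cornuéjols, Guenin, and Tunçel [1].

PROPOSITION 4.1. *Let $A$ and $b$ be rational.*

(i) *Without the bound on $\|x\|_S$, the solvability of* (P) *can be decided in polynomial time.*

(ii) *The same is true if the bound is kept but the $x_j$ may be arbitrary real algebraic numbers.*

(iii) *If a bound on the degrees of the $x_j$ is part of the input, the solvability of* (P) *is decidable.*

PROOF. (i) We claim that a nonempty rational polyhedron meets $\mathcal A_R^n$ if and only if its affine hull contains an integer point. Both nonemptiness and the latter condition can be tested in polynomial time [7].

Suppose that the polyhedron contains $x\in\mathcal O_F^n$ for a number field $F$. Since $\mathcal O_F/\mathbb Z$ is torsion-free, there is an additive map $\mathcal O_F\to\mathbb Z$ that fixes 1. Applying it to the entries of $x$ gives an integer point of the affine hull. Conversely, if the affine hull has an integer point, its points over $\mathbb Z[\sqrt2]$ are dense in it. One of them lies in the relative interior of the polyhedron.

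(ii) We have $S(x_j)\ge|x_j|$, with equality for rational $x_j$. So the problem is equivalent to the rational LP given by $Ax\le b$ and $\sum_j|x_j|\le T$.

(iii) The bounds on degree and conjugate norm bound the coefficients of the minimal polynomials. Hence finitely many candidates remain, and each can be tested exactly. ∎

The degree of a vertex of an LP is at most the degree of the coefficient field [2]. Combining Theorem 3.1 with Proposition 4.1(iii) shows that nothing of the kind holds for (P).

COROLLARY 4.1. *There is no computable function $f$ such that every solvable instance of* (P) *with integer data of encoding length $L$ has a solution whose entries have degree at most $f(L)$.*

## 5. Remarks

1. Enumerating $\mathcal A_R^n$ shows that the solvable instances of (P) form a recursively enumerable set. By Theorem 3.1 this set is many-one complete. The solutions constructed in the proof have $\|x\|_S<T$, so the version with a strict bound is undecidable as well.

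2. The norm bounds of Proposition 3.1 are obtained by compactness, and we have not written them down. This does not affect the reduction, because $A$, $b$, and $T$ are fixed. The dimension $n$ is very large, and it would be interesting to know the least dimension in which (P) is undecidable.

3. In [2] the size of a matrix is based on the largest conjugate norm of an entry. We do not know whether (P) stays undecidable when $\|x\|_S\le T$ is replaced by $\max_jS(x_j)\le T$. The sum is needed in (7), where a single constant controls conjugate norms whose target values vary with the solution.

4. The proof of Theorem 3.1 uses an exact threshold. It leaves open whether the infimum of $\|x\|_S$ over the algebraic-integer solutions of $Ax\le b$ can be computed to any prescribed accuracy.
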